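# SMALLEST DIRICHLET MIXTURES FOR THE POSTERIOR DISTRIBUTION FROM QUANTAL RESPONSE DATA

Claude

*Autonomous unpublished manuscript*

Given $N$ quantal responses at $r$ doses, a Dirichlet process prior becomes a mixture whose components each carry $N$ additional units of mass. We determine how far this mixture can be simplified when components and weights may be chosen freely. If $r$ is fixed and the numbers of positive responses are of order $N$, every exact representation has at least order $N^{r-1}$ components, against $O(N^r)$ for the known one. Approximation in total variation, at the doses, is studied when the prior mass is proportional to $N$, the design converges, and the true distribution agrees with the prior mean to order $N^{-1/2}$. We find the exact limiting error as a function of the mass of the components. If $r\to\infty$ and a positive fraction of the dose intervals have prior mass bounded away from zero, we also find it as a function of their number. A vanishing error then requires exponentially many components in $r$. The sharp exponent is the information in $\lambda_1N$ complete observations, where $\lambda_1$ is an eigenvalue determined by the design.

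*Key words and phrases.* Dirichlet process mixtures, quantal response data, approximation by finite mixtures, total variation, mutual information.

**1. Introduction.** In a bioassay, $N$ subjects are divided among doses $x_1<\cdots<x_r$, with $N\alpha_j\ge1$ of them at $x_j$. A subject at $x_j$ responds with probability $F(x_j)$, where $F$ is the cdf of the tolerances. Write $m_j$ and $n_j$ for the numbers who do and do not respond there. The doses cut the line into $r+1$ cells, whose $F$-probabilities form a vector $\theta$. Under a Dirichlet process (DP) prior (Ferguson (1973)), $\theta$ has a multivariate beta distribution $\mathrm{Be}(c)$, and we assume that all $c_l>0$. We call $|a|=\sum a_l$ the *mass* of $\mathrm{Be}(a)$.

Antoniak (1974) found that the posterior $\Pi_N$ of $\theta$ is a mixture of beta distributions of mass $|c|+N$. Bhattacharya (1981) described the mixing distribution by Markov chains, and proved its asymptotic normality for fixed $r$ and $|c|=N\alpha_0$. Later work has sampled from the mixture (Gelfand and Kuo (1991)), replaced it recursively by a single DP (Newton and Zhang (1999)), and given formulas for its mean (Zhou (2004)). Chae (2023) obtained a normal approximation for Dirichlet priors on sufficiently sparse grids. Dalal and Hall (1983) and Diaconis and Ylvisaker (1985) showed that mixtures of conjugate distributions can approximate general ones, and Ma, Wu and Yang (2024) studied the number of components needed for normal location mixtures. We know of no earlier lower bound on the size of a beta mixture representing or approximating $\Pi_N$.

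This paper gives such bounds, allowing arbitrary positive parameter vectors which may depend on the data. Section 2 treats exact representations under any prior. For fixed $r$ and $m_j$ of order $N$, Bhattacharya's mixture can be shortened by at most a factor of order $N$ (Theorem 1), and an example attains this saving.

Sections 3 and 4 treat approximation in Bhattacharya's asymptotic setting, extended to let $r$ grow; the assumptions are (3) and (4) below. An explicit function $\delta(s)$, positive exactly when $s<\lambda_1$, is the least limiting error attainable with components of mass at most $N(\alpha_0+s)$ (Theorem 2). Thus the unit of mass added for each response can be reduced to $\lambda_1$ and no further. For doses spread uniformly over the prior quantiles, $\lambda_1=1/2$.

The main result, Theorem 3, assumes also that $r\to\infty$ and that a positive fraction of the $c_l$ stay away from zero. It shows that $\delta(s)$ is also the least limiting error attainable with $\exp I_N(s)$ components of unrestricted mass. Here $I_N(s)$, which is of order $r$, measures the information in about $sN$ complete observations. For example, take equal groups at equally spaced prior quantiles, with $r\to\infty$ and $r=o(N)$. The number of components necessary and sufficient for a vanishing error is then
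$$\Big(1+\frac1{2\alpha_0}\Big)^{r/2+o(r)}.$$
In this example $e^{o(r)}$ components do no better in the limit than one. If negative weights are allowed, however, a bounded number achieves any prescribed accuracy (Theorem 4).

The function $\delta$ has the form of a deficiency between normal shift experiments (see Swensen (1980)). Our upper bound uses the random covering argument of Wyner (1975) and Han and Verdú (1993). Their problems concern a given channel, whereas here each component may have its own mass. The lower bound shows that light components are too diffuse in the few directions on which the data are informative, while heavy components are too concentrated in the remaining ones.

**2. Exact representations of the posterior.** On the open simplex the likelihood is

$$\mathcal L(\theta)=\prod_{j=1}^r(\theta_1+\cdots+\theta_j)^{m_j}(\theta_{j+1}+\cdots+\theta_{r+1})^{n_j}.\tag{1}$$

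Expanding (1) gives the mixture of Antoniak and Bhattacharya. It has one component for each monomial, hence at most $\binom{N+r}{r}$ components. Other mixtures can give the same distribution, because $\sum\theta_l=1$.

THEOREM 1. *For any prior $\mathrm{Be}(c)$ and any responses, suppose that $\Pi_N$ is a mixture of $\mathrm{Be}(a_1),\dots,\mathrm{Be}(a_K)$. Then*
$$K\ge\max\Big\{\prod_{j=2}^r(m_j+1),\ \prod_{j=1}^{r-1}(n_j+1)\Big\},\qquad \max_k|a_k|\ge|c|+N.$$

PROOF. Discard components of weight zero and put $b_k=a_k-c$. Equality of the densities gives

$$\mathcal L(\theta)=\sum_k w_k\prod_{l=1}^{r+1}\theta_l^{\,b_{kl}},\qquad w_k>0.\tag{2}$$

Fix $y\in(0,\infty)^r$ and substitute $\theta_l=\varepsilon y_l$ for $l\le r$, so that $\theta_{r+1}\to1$ as $\varepsilon\to0$. Let $m=\sum m_j$ and $d_k=\sum_{l\le r}b_{kl}$. The left side is of order $\varepsilon^m$ and the terms on the right are positive, so every $d_k\ge m$. Dividing by $\varepsilon^m$ and passing to the limit,
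$$\prod_{j=1}^r(y_1+\cdots+y_j)^{m_j}=\sum_{k:\,d_k=m}w_k\prod_{l\le r}y_l^{\,b_{kl}}.$$
Monomials with distinct real exponent vectors are linearly independent on $(0,\infty)^r$. Hence $K$ is at least the number of monomials on the left. Using only $y_1$ and $y_j$ from the $j$th factor produces $\prod_{j\ge2}(m_j+1)$ of them. Reversing the cells gives the other bound on $K$.

Next restrict (2) to the line $\theta^0+z(1,\dots,1,-r)$ through an interior point $\theta^0$. No coordinate vanishes when $\operatorname{Im}z>0$, so the identity continues analytically to that half plane. As $z\to i\infty$ the left side has exact order $|z|^N$, and the $k$th term on the right has order $|z|^{|a_k|-|c|}$. The last assertion follows. ∎

REMARK 1. Let $r=2$ and $n_1=m_2=n$. The expansion of (1) has $(n+1)^2$ terms. On the simplex, however,
$$(\theta_1+\theta_2)(\theta_2+\theta_3)=\theta_2+\theta_1\theta_3 .$$
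Raising this to the $n$th power represents $\Pi_N$ with $n+1$ components, which is the minimum by Theorem 1. We do not claim that the bound is attained for general responses.

**3. Asymptotics for the mass of the components.** Fix $\alpha_0>0$ and put $M=N\alpha_0$. The number $r$, the proportions $\alpha_j$ and the prior mean $p=(p_1,\dots,p_{r+1})$ may depend on $N$. Write $P_j=p_1+\cdots+p_j$ and $Q_j=1-P_j$, and let $G_N$ put probability $\alpha_j$ at $P_j$. We assume that

$$c=Mp,\qquad G_N\to_w G\quad\text{for a probability measure $G$ on }(0,1),\tag{3}$$

and that the responses are independent and come from a cdf $F_N$ satisfying

$$\sup_N\ \sum_{j=1}^r N\alpha_j\frac{(F_N(x_j)-P_j)^2}{P_jQ_j}<\infty.\tag{4}$$

For a fixed design and fixed $p$, (4) gives Bhattacharya's condition that $m_j-N\alpha_jP_j$ be of order $N^{1/2}$. By (4), the likelihood ratio with respect to the case $F_N(x_j)\equiv P_j$ has a bounded second moment. Convergence in probability therefore carries over from that case, and *we assume $F_N(x_j)=P_j$ in the lemmas and proofs*.

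For $0<x<1$ define a unit vector of $L^2(0,1)$ and an operator by
$$\xi_x=\frac{1_{(0,x]}-x}{\sqrt{x(1-x)}},\qquad T\varphi=\int\langle\xi_x,\varphi\rangle\,\xi_x\,dG(x).$$
This is the information operator of one quantal response. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ sum to one, and $\lambda_1<1$ unless $G$ is degenerate.

Let $\|\cdot\|$ be the total variation norm, scaled so that mutually singular probability measures are at distance one. For $s\ge0$ put

$$\delta(s)=\Big\|\bigotimes_k\mathcal N\Big(0,\frac1{\alpha_0+\lambda_k}\Big)-\bigotimes_k\mathcal N\Big(0,\frac1{\alpha_0+\min(\lambda_k,s)}\Big)\Big\|.\tag{5}$$

Then $\delta(s)>0$ if and only if $s<\lambda_1$. Throughout, $d$ is a fixed integer with $\lambda_d>0$. Keeping only the first $d$ factors in (5) gives a continuous function $\delta_d$, which increases to $\delta$ as $d$ increases to the rank of $T$.

Define $T_N$ from $G_N$ in the same way. Its range consists of the functions of mean zero which are constant on each $(P_{l-1},P_l]$. Let $\lambda_{N1}\ge\cdots\ge\lambda_{Nr}$ be its positive eigenvalues. Choose orthonormal eigenfunctions $\varphi_k$, with value $\varphi_{kl}$ on the $l$th interval, and put
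$$Z_k=N^{1/2}\sum_l\varphi_{kl}\theta_l,\qquad Z=(Z_1,\dots,Z_d),\qquad \phi_l=(\varphi_{1l},\dots,\varphi_{dl}).$$
Under the prior $\mu=\mathrm{Be}(c)$ we have $EZ_k=0$ and $EZ_k^2=N/(M+1)\le1/\alpha_0$. For a probability vector $\theta$, let $C(\theta)$ be the covariance matrix of $\phi_l$ when $l$ has distribution $\theta$. Thus $C(p)$ is the identity matrix $I$.

LEMMA 1. (a) *We have $\lambda_{Nk}\to\lambda_k$ for $k\le d$, and $\sum_{k>d}\lambda_{Nk}\to\sum_{k>d}\lambda_k$. The $\phi_l$ are bounded uniformly in $l$ and in large $N$.*

(b) *Suppose that $|a|/N\to A\in(0,\infty)$ and $C(a/|a|)\to C$. Under $\mathrm{Be}(a)$,*
$$C(\theta)-C(a/|a|)=O_P(N^{-1/2}),\qquad Z-EZ\to_w\mathcal N(0,C/A).$$

PROOF. (a) The squared Hilbert–Schmidt norm of $T_N-T$ is the integral of the bounded continuous function $\langle\xi_x,\xi_y\rangle^2$ against $(G_N-G)\otimes(G_N-G)$. It tends to zero, so the eigenvalues converge. The tail sums converge because all the traces equal one.

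Since $\|\xi_x\|_\infty\le\{x(1-x)\}^{-1/2}$ and $\|\xi_x\|_1=2\{x(1-x)\}^{1/2}$, the eigenvalue equation gives, for $0<\tau<1/2$,
$$\lambda_{Nk}\|\varphi_k\|_\infty\le\{\tau(1-\tau)\}^{-1/2}+2G_N([\tau,1-\tau]^c)\,\|\varphi_k\|_\infty.$$
By tightness, choose $\tau$ so that the coefficient of $\|\varphi_k\|_\infty$ on the right is at most $\lambda_d/2$ for all $N$. This proves boundedness.

(b) Any sum $\sum h_l\theta_l$ has variance at most $\max h_l^2/(|a|+1)$, which gives the first assertion. Write $\theta=Y/|Y|$ with independent $Y_l\sim\mathrm{Gamma}(a_l)$, and let $\bar\phi=\sum a_l\phi_l/|a|$. Then
$$Z-EZ=\frac N{|Y|}\cdot N^{-1/2}\sum_lY_l(\phi_l-\bar\phi).$$
The first factor tends to $1/A$ in probability. The second has mean zero and covariance tending to $AC$, and its cumulants of order $j\ge3$ are $O(N^{1-j/2})$. ∎

For $t\in\mathbb R^d$ and $\kappa\in[0,\infty)^d$, let
$$\gamma_{t,\kappa}=\bigotimes_{k\le d}\mathcal N\big(t_k,(\alpha_0+\kappa_k)^{-1}\big),\qquad q_{t,\kappa}=d\gamma_{t,\kappa}/d\gamma_{0,0}.$$
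When all $\kappa_k>0$, the function $q_{t,\kappa}$ is bounded and continuous. In that case let $\mu_{t,\kappa}$ be the probability measure proportional to $q_{t,\kappa}(Z)\,d\mu$. Write $\lambda=(\lambda_1,\dots,\lambda_d)$. Since $Z\to_w\gamma_{0,0}$ under $\mu$,

$$\int q_{t,\kappa}(Z)\,d\mu\to1,\qquad \|\mu_{t,\lambda}-\mu_{t,\kappa}\|\to\|\gamma_{t,\lambda}-\gamma_{t,\kappa}\|.\tag{6}$$

LEMMA 2. *There is a statistic $\hat t$, bounded in probability, such that*
$$\limsup_N E\|\Pi_N-\mu_{\hat t,\lambda}\|\le e^{1/(2\alpha_0)}\Big(\frac8{\alpha_0}\sum_{k>d}\lambda_k\Big)^{1/2}.$$

PROOF. Let $L(\theta)=\mathcal L(\theta)/\mathcal L(p)$, so that $EL(\theta)=1$. Expansion in the eigenfunctions gives $\theta_l=p_l(1+N^{-1/2}\sum_{k\le r}Z_k\varphi_{kl})$. Define $\theta'$ by stopping this sum at $k=d$.

Fix $R>0$. If $\|Z\|_2\le R$ and $N$ is large, $\theta'$ is a probability vector with $\theta'_l\ge p_l/2$. Apply Pinsker's inequality, and bound the Kullback–Leibler divergence of each response by its chi-square divergence. This gives
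$$\{E|L(\theta)-L(\theta')|\}^2\le8\sum_j\frac{N\alpha_j}{P_jQ_j}\Big\{\sum_{l\le j}(\theta_l-\theta_l')\Big\}^2=8\sum_{k>d}\lambda_{Nk}Z_k^2 .$$

If subject $i$ has dose $x_j$ and response $U_i\in\{0,1\}$, put
$$\eta_{ik}=(U_i-P_j)(P_jQ_j)^{-1/2}\langle\xi_{P_j},\varphi_k\rangle,\qquad k\le d.$$
The vectors $\eta_i$ are independent and centered, and $|\eta_{ik}|\le2\|\varphi_k\|_\infty$. The vector $V=N^{-1/2}\sum\eta_i$ has covariance $\mathrm{diag}(\lambda_{Nk})$. Compare
$$L(\theta')=\prod_i(1+N^{-1/2}Z\cdot\eta_i)\quad\text{with}\quad L^*(Z)=\exp\Big(Z\cdot V-\tfrac12\sum_{k\le d}\lambda_kZ_k^2\Big).$$
By Taylor's formula and the law of large numbers, their ratio tends to one in probability, uniformly on $\|Z\|_2\le R$. Both are at most $e^{Z\cdot V}$, whose second moment is bounded there by Hoeffding's lemma. Hence $E|L(\theta')-L^*(Z)|\to0$ uniformly on that set, and
$$\limsup_N E\int\big|L-L^*1_{\{\|Z\|_2\le R\}}\big|\,d\mu\le\frac d{\alpha_0R^2}+\Big(\frac8{\alpha_0}\sum_{k>d}\lambda_k\Big)^{1/2}.$$
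The integral of $L^*$ over $\|Z\|_2>R$ is at most $\exp\{\sum V_k^2/(2\lambda_k)\}\,d/(\alpha_0R^2)$, and $V$ is bounded in probability.

Put $\hat t_k=V_k/(\alpha_0+\lambda_k)$. Then $L^*$ is proportional to $q_{\hat t,\lambda}$, and $\int L^*d\mu\ge e^{-1/(2\alpha_0)}$ by Jensen's inequality. Consequently
$$\|\Pi_N-\mu_{\hat t,\lambda}\|\le\min\Big\{1,\ e^{1/(2\alpha_0)}\int|L-L^*|\,d\mu\Big\}.$$
Take expectations, and let $N\to\infty$ and then $R\to\infty$. ∎

The map $t\mapsto q_{t,\lambda}$ is continuous in the supremum norm. Covering compact sets of $t$ by finite nets, we obtain the following reduction from (6) and Lemma 2.

**(R)** Let $\mathcal C_N$ be nonrandom classes of finite signed measures, and let $\varepsilon_d\to\varepsilon$ as $d$ increases to the rank of $T$. If, for every $d$ and $t$, the distance from $\mu_{t,\lambda}$ to $\mathcal C_N$ is at least $\varepsilon_d-o(1)$, then the distance from $\Pi_N$ to $\mathcal C_N$ is at least $\varepsilon-o_P(1)$. The corresponding statement holds for upper bounds.

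LEMMA 3. *For every $s>0$ and $t$, there are sets $\Omega_N$ and a number $\omega\ge0$ such that*
$$\mu_{t,\lambda}(\Omega_N)\to\omega+\delta_d(s),\qquad \limsup_N\sup_{|a|\le N(\alpha_0+s)}\mathrm{Be}(a)(\Omega_N)\le\omega.$$

PROOF. If $s\ge\lambda_1$, take empty sets and $\omega=0$. Otherwise put $\kappa_k=\min(\lambda_k,s)$ and $S=\{q_{t,\lambda}\ge q_{t,\kappa}\}$. This set has the form
$$\Big\{z:\sum_{k\le d}(\lambda_k-s)^+(z_k-t_k)^2\le\text{constant}\Big\},$$
so it is convex and symmetric about $t$. Let $\omega=\gamma_{t,\kappa}(S)$, so that $\gamma_{t,\lambda}(S)=\omega+\delta_d(s)$. Let $\Omega_N$ be the set where $Z\in S$ and every entry of $C(\theta)-I$ is at most $N^{-1/4}$ in absolute value. Lemma 1 gives the first assertion.

With $\mathbf e_l$ the coordinate vectors, $\mathrm{Be}(a)=\sum_l(a_l/|a|)\mathrm{Be}(a+\mathbf e_l)$. By iteration, it suffices to prove the second assertion for $0\le|a|-N(\alpha_0+s)\le1$. Take any sequence of such $a$, and pass to a subsequence on which $C(a/|a|)\to C$. If $C\ne I$, then $\mathrm{Be}(a)(\Omega_N)\to0$ by Lemma 1.

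If $C=I$, then $Z-EZ\to_w\mathcal N(0,I/(\alpha_0+s))$. Weak convergence to a nonsingular normal law is uniform over convex Borel sets (Ranga Rao (1962)). Among the translates of a symmetric convex set, a centered normal law gives the most probability to the centered one (Anderson (1955)). Since $S$ restricts only coordinates with $\kappa_k=s$, that largest probability is $\omega$. ∎

For the matching construction we use an auxiliary experiment. Given $u>0$, let the pairs $(X_l,\nu_l)$ be independent, with

$$X_l\sim\mathrm{Gamma}(c_l),\qquad \nu_l\mid X_l\sim\mathrm{Poisson}(uX_l),\qquad\theta=X/|X|.\tag{7}$$

Then $\theta\sim\mu$. Given $\nu$, the variables $(1+u)X_l$ are independent $\mathrm{Gamma}(c_l+\nu_l)$, so that $\theta\mid\nu\sim\mathrm{Be}(c+\nu)$. One may regard $\nu$ as the cell counts of about $uM$ complete observations.

LEMMA 4. *Fix $t$, let $0<\kappa_k<s$ for all $k\le d$, and put $u=s/\alpha_0$. The law (7) can be reweighted by a function of $\nu$, bounded uniformly in large $N$, so that the distribution of $\theta$ is at distance $o(1)$ from $\mu_{t,\kappa}$.*

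PROOF. Let $W=s^{-1}N^{-1/2}\sum\nu_l\phi_l$. Given $X$, its mean is $(|X|/M)Z$ and its covariance is $s^{-1}(|X|/M)\sum\theta_l\phi_l\phi_l^{\mathsf T}$. The remaining terms of its log characteristic function are $O(|X|N^{-3/2})$ on bounded sets. Hence the conditional law of $W-Z$ tends weakly, in probability, to $\mathcal N(0,I/s)$.

The function $q_{t,\kappa}$ is a multiple of a normal density with variances $1/\kappa_k>1/s$. It is therefore the convolution of $\mathcal N(0,I/s)$ with a multiple $w$ of a normal density. Since $w$ is bounded and Lipschitz,
$$E\big|E[w(W)\mid X]-q_{t,\kappa}(Z)\big|\to0.$$
By (6), $Ew(W)\to1$, and the weight $w(W)/Ew(W)$ has the required properties. ∎

THEOREM 2. *Assume (3) and (4), with $r$ bounded or not, and let $s>0$. The distance from $\Pi_N$ to the class of all mixtures of beta distributions of mass at most $N(\alpha_0+s)$ tends to $\delta(s)$ in probability. In particular, it tends to zero if and only if $s\ge\lambda_1$.*

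PROOF. Lemma 3 and (R) give the lower bound. For the upper bound, choose $0<\kappa_k<s_0<s$ and apply Lemma 4 with $s_0$. Reweighting by a function of $\nu$ preserves the conditional law $\mathrm{Be}(c+\nu)$. Since the weight is bounded, $|\nu|/N\to s_0$ in probability after reweighting. Conditioning on $|\nu|\le sN$ therefore changes the mixture by $o(1)$. Now use (6), let $\kappa_k\uparrow\min(\lambda_k,s)$, and apply (R). ∎

REMARK 2. If $G$ is uniform, the kernel $\langle\xi_x,\xi_y\rangle$ is that of Anderson and Darling (1952), and $\lambda_k=1/\{k(k+1)\}$. Half a unit of mass per response is then the threshold for approximation. By Theorem 1, an exact finite representation needs the whole unit in at least one component.

**4. Asymptotics for the number of components.** Let $D_N(K)$ be the distance from $\Pi_N$ to the class of mixtures of at most $K$ beta distributions, with no restriction on their parameters. We now assume in addition that

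$$r\to\infty,\qquad\liminf_N\ r^{-1}\sum_l\min(c_l,1)>0.\tag{8}$$

For a scalar $a>0$ and $Y\sim\mathrm{Gamma}(a)$, the log density of $\sqrt Y$ at $\sqrt y$ is
$$\ell_a(y)=\log2+(a-\tfrac12)\log y-y-\log\Gamma(a).$$
With $\psi=\Gamma'/\Gamma$, its mean is
$$e(a)=E\ell_a(Y)=\log2+(a-\tfrac12)\psi(a)-a-\log\Gamma(a).$$
Consider one pair $(X,\nu)$ in (7), with scalar parameter $c$. The log ratio of the conditional to the marginal density of $X$ is
$$\iota=\tfrac12\log(1+u)+\ell_{c+\nu}((1+u)X)-\ell_c(X).$$
Its mean $i(c,u)$ is the mutual information of $X$ and $\nu$. We set

$$i(c,u)=\tfrac12\log(1+u)+E\,e(c+\nu)-e(c),\qquad I_N(s)=\sum_{l=1}^{r+1}i(c_l,s/\alpha_0).\tag{9}$$

LEMMA 5. (a) *For all $a>0$ and $x\ge0$, $P[\ell_a(Y)<-x]\le3e^{-2x/3}$.*

(b) *The function $e$ has a finite limit at infinity, and $E\ell_a(Y)^2$ is bounded on $a\ge c_0$ for each $c_0>0$.*

(c) *For fixed $u$, $i(c,u)\to0$ as $c\to0$. For all $c$ and $u$,*

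$$\frac c{2c+1}\le(1+u)\frac{\partial i(c,u)}{\partial u}\le\frac12.\tag{10}$$

(d) *For fixed $u$, $\sup_{c>0}E\iota^2<\infty$.*

PROOF. (a) We have $E(\sqrt Y-\sqrt a)^2\le E(Y-a)^2/a=1$. Splitting according to whether $|\sqrt Y-\sqrt a|>R$ bounds the probability by $R^{-2}+2Re^{-x}$. Take $R=e^{x/3}$.

(b) The variance of $\ell_a(Y)$ is $(a-\frac12)^2\psi'(a)-a+1$. This and $e(a)$ are continuous, and Stirling's expansion gives both a finite limit.

(c) Differentiate the Poisson probabilities in (9), and use $E[X\mid\nu]=(c+\nu)/(1+u)$ and $e(a+1)-e(a)=\psi(a)+1/(2a)-\log a$. The result is
$$(1+u)\,\partial i/\partial u=E\,g(c+\nu),\qquad g(a)=a\{\psi(a+1)-\log a\},$$
a case of an identity of Guo, Shamai and Verdú (2008). The standard inequalities $\log(a+\frac12)<\psi(a+1)<\log a+1/(2a)$ give $a/(2a+1)\le g(a)\le\frac12$, and hence (10). Also $Eg(c+\nu)\le g(c)+cu/2$, while $g(0+)=0$ and $i(c,0)=0$. This gives the limit as $c\to0$.

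(d) For $c\ge1$ use (b). For $c<1$, let $\pi$ be the probability function of $\nu$. By Bayes' formula $\iota\le-\log\pi(\nu)$. Since $E\nu\le u$, splitting at $\nu=e^{x/2}$ gives $P[\iota>x]\le(u+2)e^{-x/2}$ for $x\ge0$. Finally $Ee^{-\iota}=1$, so $P[\iota<-x]\le e^{-x}$. ∎

Integrating (10) shows that, for $0\le s<s'$,

$$\frac13\sum_l\min(c_l,1)\le\frac{I_N(s')-I_N(s)}{\log\{(\alpha_0+s')/(\alpha_0+s)\}}\le\frac{r+1}2.\tag{11}$$

The next lemma limits how much of the prior a heavy component can cover. The difficulty is that its parameters need not have the form $c+\nu$. We construct a statistic which bounds the entropy of the component whatever its parameters are, and whose value is nearly constant under the prior.

LEMMA 6. *Assume (8), and fix $s>0$ and $\varepsilon>0$. There are sets $A_N$ with $\mu(A_N)\to1$, and sets $B_a$ indexed by the vectors with $|a|\ge N(\alpha_0+s)$, such that*
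$$\sup_a\mathrm{Be}(a)(A_N\setminus B_a)\to0$$
*and, for all large $N$,*
$$\sup_a\mu(B_a)\le\exp\{-I_N(s)+8\varepsilon(r+1)\}.$$

PROOF. Put $r'=r+1$ and $u_0=s/\alpha_0$. Choose $c_0>0$ so small that $i(c,u_0)\le\varepsilon$ for $c<c_0$, and that $J=\{l:c_l\ge c_0\}$ satisfies $\sum_J\min(c_l,1)\to\infty$. Let $I^*(u)=\sum_Ji(c_l,u)$. Then $I^*(u_0)\ge I_N(s)-\varepsilon r'$. By (10), $I^*(u)-\frac12\log(1+u)$ is increasing in $u$ when $N$ is large.

*The statistic.* By Lemma 5(b), there is $R>0$ such that $e_R(a)=E\min\{\ell_a(Y),R\}$ is at least $e(a)-\varepsilon$ for scalars $a\ge c_0/2$. By Lemma 5(a), $e(a)\ge e_R(a)\ge-5$ for all $a>0$.

Choose a continuous function on $[0,\infty]$ which equals $-5$ on $[0,c_0/2]$, equals $e$ on $[c_0,\infty)$, and is at most $e$ in between. By Weierstrass' theorem it is uniformly within $\varepsilon$ of a finite sum $\beta(a)=\sum_{j\ge0}\beta_j2^{-ja}$. Put $b(y)=\sum\beta_j\exp\{-(2^j-1)y\}$. For $Y\sim\mathrm{Gamma}(a)$ we then have

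$$Eb(Y)=\beta(a),\qquad\beta\le e_R+2\varepsilon\ \text{ on }(0,\infty),\qquad\beta\ge e-\varepsilon\ \text{ on }[c_0,\infty).\tag{12}$$

The function $b$ is bounded and of bounded variation, and $yb'(y)$ is bounded.

*The set $A_N$.* Let $\Lambda_0$ be the law of $X$ in (7), and $E_0$ its expectation. Consider the following conditions on a positive vector $x$:

$$\sum_Jb(vx_l)\ge\sum_JE_0b(vX_l)-\varepsilon r'\quad\text{for all }v>0,\qquad\sum_J\ell_{c_l}(x_l)\le\sum_Je(c_l)+\varepsilon r'.\tag{13}$$

Let $A_N$ consist of those $\theta$ for which $x=y\theta$ satisfies (13) whenever $|y-M|\le2\sqrt M$.

At $x=X\sim\Lambda_0$, both sums in (13) differ from their means by $o_P(r)$. For the second this follows from Lemma 5(b). For the first, the difference is bounded, uniformly in $v$, by the variation of $b$ times
$$\sup_z\Big|\sum_J\big(1_{\{X_l\le z\}}-P[X_l\le z]\big)\Big|.$$
This supremum is $o_P(r)$, by monotonicity and Chebyshev's inequality at finitely many quantiles of the average cdf.

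Now $y\theta=\tau X$, where $\tau=y/|X|=1+O_P(M^{-1/2})$ uniformly over the allowed $y$. Replacing $X$ by $\tau X$ changes the first sum by $O(r|\log\tau|)$. It increases the second by at most
$$(\tau-1)\sum_J(c_l-X_l)+\tfrac12r'|\log\tau|=O_P(1)+o_P(r).$$
Hence $\mu(A_N)\to1$.

*The density ratio.* Let $|a|=M(1+u)$ with $u\ge u_0$. Let $\Lambda_a$ be the law of $X$ under which the $Y_l=(1+u)X_l$ are independent $\mathrm{Gamma}(a_l)$. The ratio $\rho_a$ of the densities of $(X_l)_{l\in J}$ under $\Lambda_a$ and $\Lambda_0$ satisfies
$$\log\rho_a=\sum_J\big\{\tfrac12\log(1+u)+\ell_{a_l}(Y_l)-\ell_{c_l}(X_l)\big\}.$$
Under $\Lambda_a$ the variables $\min\{\ell_{a_l}(Y_l),R\}-b(Y_l)$ are independent. Their means are at least $-2\varepsilon$ by (12), and their variances are uniformly bounded by Lemma 5(a). Thus the inequality

$$\sum_J\ell_{a_l}(Y_l)\ge\sum_Jb(Y_l)-3\varepsilon r'\tag{14}$$

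fails with $\Lambda_a$-probability $O(1/r)$, uniformly in $a$. Conditioning on $\nu_l$ in (7) and using (12), we also have
$$E_0b((1+u)X_l)=E\beta(c_l+\nu_l)\ge E\,e(c_l+\nu_l)-\varepsilon,\qquad l\in J.$$
It follows from (9) that any $X$ satisfying (13) and (14) belongs to
$$H_a=\{\log\rho_a\ge I^*(u)-6\varepsilon r'\}.$$
Since $E_0\rho_a=1$, Markov's inequality gives $\Lambda_0(H_a)\le\exp\{-I^*(u)+6\varepsilon r'\}$.

*The sets $B_a$.* Let $\sigma_u$ be the gamma law with shape $M(1+u)$ and rate $1+u$. In the coordinates $(\theta,|X|)$ we have $\Lambda_a=\mathrm{Be}(a)\otimes\sigma_u$ and $\Lambda_0=\mu\otimes\sigma_0$. Define
$$B_a=\big\{\theta:\ \sigma_u\{y:y\theta\in H_a\}\ge\tfrac12\big\}.$$
The law $\sigma_u$ has mean $M$ and variance at most $M$, so it gives probability at least $3/4$ to $|y-M|\le2\sqrt M$. If $\theta\in A_N\setminus B_a$, then $y\theta$ must therefore violate (14) with $\sigma_u$-probability at least $1/4$. Hence $\mathrm{Be}(a)(A_N\setminus B_a)=O(1/r)$ uniformly in $a$.

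The ratio $d\sigma_u/d\sigma_0$ is largest at $y=M$, where Stirling's formula bounds it by $2\sqrt{1+u}$ for $M\ge1$. Therefore
$$\mu(B_a)\le2(\mu\otimes\sigma_u)(H_a)\le4\sqrt{1+u}\,\exp\{-I^*(u)+6\varepsilon r'\}.$$
The right side is largest at $u=u_0$, which gives the required bound for large $N$. ∎

THEOREM 3. *Assume (3), (4) and (8), and let $K_N$ be nonrandom positive integers.*

(a) *If $s>0$ and $\log K_N=I_N(s)+o(r)$, then $D_N(K_N)\to\delta(s)$ in probability. If $\log K_N=o(r)$, then $D_N(K_N)\ge\delta(0)-o_P(1)$.*

(b) *$D_N(K_N)\to0$ in probability if and only if*
$$\liminf_N\ r^{-1}\{\log K_N-I_N(\lambda_1)\}\ge0.$$

(c) *Suppose that only components of mass at least $N(\alpha_0+1)$ are allowed. If $\limsup r^{-1}\{\log K_N-I_N(1)\}<0$, then the least distance tends to one in probability.*

PROOF. We begin with the lower bounds in (a), allowing $s=0$. Fix $d$, $t$ and $s'>s$. Take $\Omega_N$ and $\omega$ from Lemma 3, and $A_N$ and $B_a$ from Lemma 6, all with $s'$ in place of $s$. By (8) and (11), $\varepsilon$ can be chosen so that $K_N\sup_a\mu(B_a)\to0$.

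Given a mixture of $K_N$ components, remove from $\Omega_N\cap A_N$ the sets $B_a$ of those components whose mass exceeds $N(\alpha_0+s')$. Call the remainder $\Omega'$. Since $d\mu_{t,\lambda}/d\mu$ is bounded,
$$\mu_{t,\lambda}(\Omega')=\omega+\delta_d(s')+o(1).$$
Each heavy component gives $\Omega'$ probability $o(1)$ by Lemma 6. Every other component gives it at most $\omega+o(1)$ by Lemma 3. These estimates are uniform over the mixtures, so the distance is at least $\delta_d(s')-o(1)$. Let $s'\downarrow s$ and apply (R).

For the upper bound, take $0<\kappa_k<s_0<s$, and let $P^*$ be the reweighted law of Lemma 4 for $s_0$. Let $h(\nu,x)$ be the density of $X$ given $\nu$ with respect to $\Lambda_0$; reweighting does not alter it. Under (7), $\log h(\nu,X)$ has mean $I_N(s_0)$ and, by Lemma 5(d), variance $O(r)$. The weight is bounded, so
$$P^*[h>B]\to0\qquad\text{for }B=\exp\{I_N(s_0)+r^{3/4}\}.$$

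Draw $\nu^1,\dots,\nu^{K_N}$ independently from the $P^*$-law of $\nu$. Split $h$ according to whether $h\le B$, and apply the Cauchy–Schwarz inequality to the bounded part. This gives
$$E\int\Big|\frac1{K_N}\sum_kh(\nu^k,x)-E^*h(\nu,x)\Big|\,d\Lambda_0(x)\le\Big(\frac B{K_N}\Big)^{1/2}+2P^*[h>B].$$
The right side tends to zero by (8) and (11). Passing from $X$ to $\theta$, we find that for some choice of the $\nu^k$ the mixture $K_N^{-1}\sum\mathrm{Be}(c+\nu^k)$ is within $o(1)$ of $\mu_{t,\kappa}$. Use (6), let $\kappa_k\uparrow\min(\lambda_k,s)$, and apply (R). This proves (a).

Sufficiency in (b) follows from (a), because $D_N$ is nonincreasing and $\delta(\lambda_1)=0$. If the condition fails, (11) provides $s\in(0,\lambda_1)$ and a subsequence on which $\log K_N\le I_N(s)$. On that subsequence $D_N(K_N)\ge\delta(s)-o_P(1)$, and $\delta(s)>0$.

For (c), apply Lemma 6 with $s=1$ and small $\varepsilon$. After the sets $B_a$ of all components are removed from $A_N$, the remainder has probability $1-o(1)$ under $\mu_{t,\lambda}$ and $o(1)$ under the mixture. Apply (R) once more. ∎

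Our last result shows that, when $r=o(N)$, the exponential cost comes from the positivity of the weights. Define $D_N^\pm(K)$ like $D_N(K)$, but allowing arbitrary real weights. Separations between positive and signed mixtures are known in other settings; see Loconte et al. (2024).

THEOREM 4. *Assume (3), (4), (8) and $r=o(N)$. If $\log K_N=o(r)$, and in particular if $K_N=1$, then $D_N(K_N)\to\delta(0)>0$ in probability. On the other hand, $D_N^\pm(K_N)\to0$ in probability whenever $K_N\to\infty$.*

PROOF. For $t\in\mathbb R^d$ put $v_l=N^{-1/2}c_l\,t\cdot\phi_l$, so that $\sum v_l=0$. For large $N$ let $g_t=d\mathrm{Be}(c+v)/d\mu$. Using $\psi'(a)\le a^{-1}+a^{-2}$, we get
$$\log\int g_t^2\,d\mu=\sum_l\log\frac{\Gamma(c_l+2v_l)\Gamma(c_l)}{\Gamma(c_l+v_l)^2}\le\sum_lv_l^2\,\psi'(c_l/2)=O(1).$$

In the representation (7), $\log g_t$ is a constant plus $\sum v_l\log X_l$. The variance of $c_l\log X_l-X_l$ is $c_l^2\psi'(c_l)-c_l\le1$. Hence, for constants $k_N$,
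$$\log g_t=k_N+N^{-1/2}\sum_l(t\cdot\phi_l)X_l+O_P\big((r/N)^{1/2}\big)=k_N+\alpha_0\,t\cdot Z+o_P(1).$$
The $g_t$ are uniformly integrable with mean one, and $Z\to_w\gamma_{0,0}$. This forces $k_N\to-\alpha_0\|t\|_2^2/2$, so that $g_t-q_{t,0}(Z)\to0$ in probability. For fixed vectors $t^1,\dots,t^K$ and real numbers $w_k$, uniform integrability now gives
$$\int\Big|q_{t,\lambda}(Z)-\sum_kw_kg_{t^k}\Big|\,d\mu\to\int\Big|q_{t,\lambda}-\sum_kw_kq_{t^k,0}\Big|\,d\gamma_{0,0}.$$

Taking the single term $g_t$ shows that one component attains the limiting distance $\delta_d(0)$ from $\mu_{t,\lambda}$. Together with (R) and Theorem 3(a), this proves the first assertion.

The linear span of the $q_{t,0}$ is dense in $L^1(\gamma_{0,0})$. Indeed, if a bounded $f$ annihilates them all, then $f\,d\gamma_{0,0}$ has zero Laplace transform, and so $f=0$ a.e. The last integral can therefore be made arbitrarily small, and (R) gives the second assertion. ∎

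REMARK 3. Let $P_j=j/(r+1)$ and $\alpha_j=1/r$, with $r\to\infty$. Then (3) and (8) hold and $\lambda_1=1/2$. If $r=o(N)$, (10) gives $I_N(s)=\frac r2\log(1+s/\alpha_0)+o(r)$, which yields the count stated in the introduction. With one subject per dose and $\alpha_0=1$, the threshold is $\exp\{Ni(1,\frac12)+o(N)\}$, where
$$i(1,\tfrac12)=\tfrac12\log\tfrac32+\sum_{k\ge1}3^{-k}\Big\{\psi(k)+\frac1{2k}-\log k\Big\}\approx0.174.$$

REMARK 4. Theorem 3(c) applies to every pruning or Monte Carlo sample of Bhattacharya's components, however they are reweighted. Such a mixture needs $\exp\{I_N(1)-o(r)\}$ terms to overlap the posterior at all. By (11), this is exponentially more than the optimal number unless $G$ is degenerate.

The lower bounds of Theorems 2 and 3 also apply to approximating the posterior of the whole cdf $F$ by mixtures of DP's. Passing from $F$ to $\theta$ cannot increase the distance, and a DP whose parameter vanishes on some cell gives no probability to the open simplex. The asymptotic results do not cover priors of mass $o(N)$.
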